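\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tM}{\widetilde{M}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}

\title{Stochastic Gradient Descent over $\mathcal P_2$ Mixes at the Minimizer}
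\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a nondegenerate minimizer, Euclidean stochastic gradient descent (SGD) with a small step size is a contraction. We ask what replaces this picture on the Wasserstein space $\mathcal P_2$, where the iterate is a measure carried by a transport map, its Lions lift. We work on the torus of dimension at least two, with small bounded gradient noise that excites finitely many prescribed modes. The measure contracts, but we prove that the lift is exponentially mixing for every sufficiently small fixed step size $h$, at rate at least $ch^3$ per iteration. The cause is the curvature of $\mathcal P_2$. As a consequence, the derivative of the transport map grows exponentially. Moreover, when the objective sees only one marginal of the unknown measure, SGD selects the independent coupling, whereas gradient descent preserves the initial dependence. For homogeneous and symmetric data the particles converge, on the scale of $h^{-3}$ iterations, to an incompressible Brownian flow whose covariance is given by the curvature. This shows that the exponent $3$ is sharp. The results allow finite data sets and apply to SGD for Wasserstein barycenters.
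\end{abstract}

\section{Introduction}\label{sec:intro}

The behavior of stochastic gradient descent (SGD) near a nondegenerate minimizer in $\R^d$ is simple. If the step size $h$ and the noise are small, two runs that use the same samples approach each other like $e^{-chn}$, and the iterates fluctuate at distance $\sqrt h$ from the minimizer. This picture underlies the use of Gaussian approximations over long times.

Consider instead the minimization of $E(\rho)=\E_\gamma[\cE_\gamma(\rho)]$ over probability measures. Given independent samples $\gamma_n$, SGD in the Wasserstein geometry reads
\begin{equation}\label{eq:sgd}
\rho_{n}=\bigl(\Id-hu_{\gamma_{n}}(\rho_{n-1})\bigr)_\#\rho_{n-1},
\qquad
u_\gamma(\rho):=\nabla\frac{\delta\cE_\gamma}{\delta\rho}(\rho).
\end{equation}
The iteration acts by moving mass. It therefore also produces a map $X_n$ with $\rho_n=(X_n)_\#\rho_0$, namely
\begin{equation}\label{eq:lift}
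X_{n}=\bigl(\Id-hu_{\gamma_{n}}(\rho_{n-1})\bigr)\circ X_{n-1},\qquad X_0=\Id .
\end{equation}
This map is the Lions lift of $\rho_n$, and it is what a particle method or a generator represents. A basic instance of \eqref{eq:sgd} is the barycenter algorithm of \cite{BFRT}.

Oprea, Li and Yang \cite{OLY} use the lift to compare \eqref{eq:sgd} with a moment-matched Gaussian iteration, in the spirit of stochastic modified equations \cite{LTE}. Their bound grows exponentially with the time horizon, and they suggest that the contraction of gradient flows could remove this growth. Continuous-time approximations on bounded horizons appear in \cite{GGK,GKK}. A stated motivation of \cite{GKK} is the long-time behavior of several particles driven by the same samples. These works lead to the same question: once SGD over $\cP_2$ has reached a nondegenerate minimizer, does it settle as it does in $\R^d$?

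We show that the measure settles and the lift does not. Under the assumptions of Section~\ref{sec:main}, $\rho_n$ contracts to a $\sqrt h$-neighborhood of the minimizer $\mu$. Yet for every small fixed $h$, every $n$, and every $\theta$ with $\int\theta\,d\rho_0=0$,
\begin{equation}\label{eq:intro}
\E\bigl\|(X_n)_\#(\theta\rho_0)\bigr\|_{H^{-d}}^2\le Ce^{-ch^3n}\|\theta\|_{L^2}^2 .
\end{equation}
Each portion of the initial mass is thus spread over the whole of $\rho_n$. This happens although every step is a diffeomorphism close to the identity and all particles see the same sample. In underdetermined problems the effect is visible in the measure itself. If the objective depends on one marginal of a joint law, then SGD drives the joint law to the product of its marginals.

The mechanism is geometric. The lifts of $\mu$ differ by $\mu$-preserving maps. When a measure is moved around a small loop by gradient fields, its particles come back displaced by a divergence-free field, equal to the enclosed area multiplied by a curvature form \cite{Otto,Lott}. SGD stays at distance $\sqrt h$ from $\mu$ and makes steps of length $h$, so each step sweeps a random area of order $h^{3/2}$. These areas add up to order one after $h^{-3}$ steps.

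Parts of this mechanism have been seen before. Abdelgalil and Georgiou \cite{AG1,AG2} study the holonomy of optimal transport from the viewpoint of control. Pashakhanloo and Koulakov \cite{PK} derive a rotational diffusivity of order $h^3$ for SGD in a two-layer linear network. There the symmetry acts by isometries, so nothing is stretched or mixed. The general theory of SGD along finite-dimensional manifolds of minimizers \cite{Kat,LWA} describes $O(h^{-2})$ steps in the limit $h\to0$. To our knowledge, mixing has not been proved for SGD over $\cP_2$.

Exponential mixing is known for incompressible stochastic flows \cite{DKK} and for several random fluid models \cite{BBP,BCG}. The closest results are those of Bedrossian, Flynn and Punshon-Smith \cite{BFP} and of DeWitt, Dolgopyat and Zhang \cite{DD,DDZ}. In \cite{BFP} the maps may be driven by a Markov chain, and geometric ergodicity of the projective and two-point processes is a hypothesis. In \cite{DD,DDZ} the noise may be discrete, and the maps are independent. Three features of \eqref{eq:lift} require a different argument. First, the relevant maps depend on all past samples through the infinite-dimensional chain $\rho_n$. Second, the samples may take finitely many values, so there is no transition density. Third, the areas can have a nonzero mean. This produces a possibly chaotic drift that acts $1/h$ times faster than the diffusion.

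The proof has two ingredients. The first is an expansion of the holonomy of many steps as a quadratic form in the samples. The second is an operator-valued sum which is a small martingale when read forward in time, and the identity plus a small martingale when read backward. The two readings are compatible only if correlations decay. Forward and backward martingales go back to Lyons and Zheng \cite{LZ}; see also \cite{Peyre}. The commutator identity that we use is in the spirit of Mourre \cite{Mourre}, and pseudodifferential operators were applied to random mixing in \cite{BFP,DD}.

Section~\ref{sec:background} prepares the geometric and operator-theoretic tools. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:examples} verifies the assumptions for two problems, and Section~\ref{sec:conclusion} discusses the limitations.

\section{Mathematical background}\label{sec:background}

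We work on $\T^d=\R^d/\Z^d$ with $d\ge2$, and fix a smooth positive probability density $\mu$. Measures are identified with their densities, and each map of $\T^d$ is written as $\Id$ plus a periodic vector field. For $k\ge0$, $\|\cdot\|_k$ is the $H^k$ norm, $H^k_0$ is the subspace of functions with zero integral, and $H^k_\nabla$ is the space of $H^k$ gradients of periodic functions. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$.

\subsection{Wasserstein geometry near a smooth density}

The operator $\cJ p:=-\dv(\mu p)$ is an isomorphism from $H^{k+1}_\nabla$ onto $H^k_0$. The Wasserstein metric at $\mu$ is $\langle f,f'\rangle_{-1}:=\langle\cJ^{-1}f,\cJ^{-1}f'\rangle_\mu$. The projection $Pv:=v+\cJ^{-1}\dv(\mu v)$ annihilates gradients, and its range consists of the fields $\sigma$ with $\dv(\mu\sigma)=0$. For gradient fields $p,a$, define
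\[
\Omega(p,a):=P\bigl((p\cdot\nabla)a\bigr).
\]
This form is bounded from $H^{k+1}_\nabla\times H^{k+1}_\nabla$ to $H^k$ when $k>d/2$. It is antisymmetric because $(p\cdot\nabla)a+(a\cdot\nabla)p=\nabla(p\cdot a)$. For orthonormal $p,a$, the number $3\|\Omega(p,a)\|_\mu^2$ is the sectional curvature of $\cP_2$ \cite{Otto,Lott}.

We use the following facts from \cite{IKT}. For integers $k>d/2+1$ and $j\ge0$, composition is of class $C^j$ from $H^{k+j}\times\mathrm{Diff}^k$ to $H^k$, and inversion is of class $C^j$ from $\mathrm{Diff}^{k+j}$ to $\mathrm{Diff}^k$. Here $\mathrm{Diff}^k$ denotes the diffeomorphisms of class $H^k$. Write $\Phi^*\rho=(\rho\circ\Phi)\det D\Phi$ for the inverse of the pushforward. For small $a$ it follows that, in $H^k$,
\begin{align}
(\Id+a)^*\rho&=\rho+\dv(\rho a)+O\bigl(\|\rho\|_{k+2}\|a\|_{k+1}^2\bigr),\label{eq:pull}\\
(\Id+a)_\#\rho&=\rho-\dv(\rho a)+O\bigl(\|\rho\|_{k+2}\|a\|_{k+3}^2\bigr).\label{eq:push}
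\end{align}

The map $p\mapsto(\Id-p)^*\mu$ is smooth from $H^{k+1}_\nabla$ to $\mu+H^k_0$ near zero, with derivative $\cJ$ at zero. Hence every $\rho$ close to $\mu$ in $H^k$ determines a unique small $p(\rho)\in H^{k+1}_\nabla$ such that $T_\rho:=\Id-p(\rho)$ pushes $\rho$ to $\mu$. The dependence on $\rho$ is smooth, and
\begin{equation}\label{eq:chart}
\|p(\rho)-\cJ^{-1}(\rho-\mu)\|_{k+1}\le C\|\rho-\mu\|_k^2 .
\end{equation}
As the gradient of a convex function, $T_\rho$ is the optimal transport map \cite{Brenier,CE}.

\subsection{The holonomy of one step}

For small gradient fields $p,a$, set $\rho=(\Id-p)^*\mu$, $\rho'=(\Id+a)_\#\rho$, and
\[
g(p,a):=T_{\rho'}\circ(\Id+a)\circ T_\rho^{-1}.
\]
This map moves mass around the triangle $\mu\to\rho\to\rho'\to\mu$, so it preserves $\mu$.

\begin{prop}\label{prop:step}
Let $s>d/2+1$ be an integer and $m=s+7$. Near the origin, $g-\Id$ is a $C^3$ map from $(H^{m-1}_\nabla)^2$ to $H^s$. Put $\Xi(p)=D_ag(p,0)$. Then, with $H^{m-1}$ norms on the right,
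\begin{align*}
\|g(p,a)-\Id-\Xi(p)a\|_s&\le C\|p\|\|a\|^2,\\
\|\Xi(p)a-\Omega(p,a)\|_s&\le C\|p\|^2\|a\|,\\
\|g(p,a)-g(\tilde p,\tilde a)\|_s&\le C\bigl(\|a\|\|p-\tilde p\|+\|a-\tilde a\|\bigr).
\end{align*}
\end{prop}

\begin{proof}
The density $\rho\in H^{m-2}$ is smooth in $p$. Thus $\rho'\in H^{m-5}$, $p':=p(\rho')\in H^{m-4}$ and $(\Id+a)\circ T_\rho^{-1}\in\mathrm{Diff}^{m-4}$ are $C^3$ in $(p,a)$. Consequently $g$ is $C^3$ with values in $H^{m-7}$.

Clearly $g(p,0)=\Id$. By Legendre duality, $(\Id+a)^{-1}-\Id$ is a small gradient field. If $p=0$, uniqueness therefore gives $T_{\rho'}=(\Id+a)^{-1}$, so $g(0,a)=\Id$. Taylor's formula now yields the three bounds, with the mixed second derivative $W(p,a)$ of $g$ at the origin in place of $\Omega(p,a)$.

Since $g$ preserves $\mu$, we have $\dv(\mu W)=0$. Consider the identity
\[
(\Id-p')\circ(\Id+a)=g\circ(\Id-p).
\]
Its first-order terms give $p'=p+a$ to first order. Its mixed second-order terms then show that $W(p,a)+(a\cdot\nabla)p$ is a gradient. Applying $P$ gives $W(p,a)=-\Omega(a,p)=\Omega(p,a)$.
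\end{proof}

\subsection{Koopman operators and commutators}

Let $\cH$ be the complex Hilbert space of functions in $L^2(\mu)$ with $\mu$-mean zero, and let $\Pi$ be the orthogonal projection onto it. A $\mu$-preserving diffeomorphism $g$ acts unitarily on $\cH$ by $U_gF=F\circ g^{-1}$. Let $\cQ$ be the set of classical pseudodifferential operators $Q$ of order zero that are self-adjoint on $L^2(\mu)$ and satisfy $Q=\Pi Q\Pi$. For a vector field $v$ put
\[
\partial_vQ:=[Q,v\cdot\nabla].
\]
We need only the standard symbolic calculus and $L^2$ boundedness theorem \cite{Shubin}.

\begin{prop}\label{prop:egorov}
There is an integer $r=r(d)\ge d$ with the following property. For $Q\in\cQ$, a $C^r$ field $v$, and a $\mu$-preserving $C^r$ diffeomorphism $g$, we have $\|\partial_vQ\|\le C_Q\|v\|_{C^r}$ and
\[
\|U_gQU_g^*-Q-\partial_vQ\|\le C_Q\bigl(1\wedge\|g-\Id-v\|_{C^r}+\|v\|_{C^r}^2\bigr).
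\]
\end{prop}

\begin{proof}
The operators $\partial_vQ$ and $\partial_w\partial_vQ$ have order zero. Their norms are controlled by a number of symbol seminorms that depends only on $d$. For suitable $r$ they are therefore at most $C_Q\|v\|_{C^{r-1}}$ and $C_Q\|v\|_{C^{r-1}}\|w\|_{C^{r-1}}$.

The second claim is then trivial unless $v$ and $b=g-\Id$ are small in $C^r$. In that case let $C_tF=F\circ(\Id+tb)$ and $w_t=(I+tDb)^{-1}b$. Then $\frac{d}{dt}C_t^{-1}QC_t=C_t^{-1}(\partial_{w_t}Q)C_t$, and the same formula holds with $\partial_bQ$ in place of $Q$. Since $\|w_t-b\|_{C^{r-1}}\le C\|b\|_{C^r}^2$, two integrations give $\|C_1^{-1}QC_1-Q-\partial_bQ\|\le C_Q\|b\|_{C^r}^2$. This computation is valid for smooth $b$ and extends to $C^r$ fields by approximation. It remains to replace $\partial_bQ$ by $\partial_vQ$.
\end{proof}

\begin{defi}
A real linear space $\cV$ of smooth vector fields is \emph{rich} if, for every $x\in\T^d$ and $\omega\in\R^d\setminus\{0\}$,
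\[
\bigl\{\bigl(\sigma(x),D\sigma(x)^{\top}\omega\bigr):\sigma\in\cV\bigr\}=\R^{2d}.
\]
\end{defi}

The next statement is the source of mixing. It has no finite-dimensional analogue, since commutators of matrices have trace zero.

\begin{prop}\label{prop:commutator}
Let $\cV$ be a rich space of fields satisfying $\dv(\mu\sigma)=0$. For each $\delta>0$ there are finitely many $\sigma_a\in\cV$ and $Q_a\in\cQ$ such that
\[
\Bigl\|\sum_a\partial_{\sigma_a}Q_a-\Pi\Bigr\|\le\delta .
\]
\end{prop}

\begin{proof}
On $\T^d\times(\R^d\setminus\{0\})$ consider the fields $\hat\sigma=\sigma\cdot\nabla_x-(D\sigma^\top\omega)\cdot\nabla_\omega$, which have zero divergence in $(x,\omega)$. By compactness, finitely many $\hat\sigma_a$ span $\R^{2d}$ at every point with $|\omega|=1$. Hence there are smooth real functions $c_a$, homogeneous of degree zero in $\omega$, with $\sum_ac_a\hat\sigma_a=\omega\cdot\nabla_\omega$. Taking the divergence gives
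\[
\sum_a\hat\sigma_ac_a=d .
\]
If $Q$ has principal symbol $q$, then $\partial_\sigma Q$ has principal symbol $-\hat\sigma q$. Choose $Q_a\in\cQ$ with principal symbol $-c_a/d$. Then $\sum_a\partial_{\sigma_a}Q_a-\Pi$ is compact. It is self-adjoint because $\sigma_a\cdot\nabla$ is skew-symmetric.

It remains to show that the operators $\partial_\sigma Q$, with $\sigma\in\cV$ and $Q\in\cQ$ of finite rank with smooth kernel, span a dense subspace of the self-adjoint compact operators on $\cH$. If they do not, the Hahn--Banach theorem gives a nonzero self-adjoint trace-class operator $Z$ on $\cH$ with
\[
\langle Z(\sigma\cdot\nabla F),F'\rangle_\mu+\langle ZF,\sigma\cdot\nabla F'\rangle_\mu=0
\]
for all $\sigma\in\cV$ and all smooth $F,F'\in\cH$. Thus $Z$ commutes with the flow of every $\sigma\in\cV$. An eigenspace $\cH_0$ for a nonzero eigenvalue of $Z$ is finite-dimensional and invariant under these flows. Differentiating in time gives $\sigma\cdot\nabla\cH_0\subset\cH_0$. Since the fields span $\R^d$ at each point, a bootstrap shows that $\cH_0$ consists of smooth functions.

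Pick $F\in\cH_0$ and $x$ with $\omega:=\nabla\mathrm{Re}\,F(x)\ne0$. Pick $\sigma\in\cV$ with $\sigma(x)=0$ and $D\sigma(x)^\top\omega=\omega$. Its flow $\phi_t$ satisfies $\nabla\mathrm{Re}(F\circ\phi_t)(x)=e^t\omega$. This is impossible, because $F\circ\phi_t$ stays in a bounded subset of the finite-dimensional space $\cH_0$.
\end{proof}

From now on $r$ is as in Proposition~\ref{prop:egorov}, $s>r+2+d/2$ is a fixed integer, and $m=s+7$. In particular $H^{s-1}\subset C^{r+1}$ and $H^s\subset C^{r+2}$.

\section{Mixing result}\label{sec:main}

We separate the motion of the measure from the rearrangement of its particles. Set $p_n=p(\rho_n)$ and $a_n=-hu_{\gamma_n}(\rho_{n-1})$. Then
\begin{equation}\label{eq:factor}
X_n=T_{\rho_n}^{-1}\circ S_n\circ T_{\rho_0},\qquad S_n=g_n\circ\dots\circ g_1,\qquad g_n:=g(p_{n-1},a_n).
\end{equation}
This is a polar factorization \cite{Brenier}. The outer factors remain close to the identity. The middle factor preserves $\mu$ and accumulates the increments $\Omega(p_{n-1},a_n)$. Our task is to show that it mixes.

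\subsection{Main results}

Write $\bar u=\E_\gamma u_\gamma$ and $\xi_\gamma=u_\gamma(\mu)$. The Wasserstein Hessian at $\mu$ is $A:=D\bar u(\mu)\cJ$, and $\cA:=\cJ A\cJ^{-1}$ is the same operator acting on densities. The range of the noise covariance on smooth fields is
\[
\cN:=\bigl\{\E[\langle\xi_\gamma,\varphi\rangle_\mu\,\xi_\gamma]:\varphi\in C^\infty(\T^d;\R^d)\bigr\}.
\]

\begin{assumption}\label{ass}
There are constants $R_0,C_0,\lambda,\varepsilon>0$ and $\Lambda\ge0$ such that the following hold for $k\in\{m-2,m\}$ and almost every $\gamma$. We write $(f,f')_k=\langle f,f'\rangle_{H^k}+\Lambda\langle f,f'\rangle_{-1}$ and $|f|_k^2=(f,f)_k$.
\begin{enumerate}
\item[(A1)] The map $u_\gamma$ is $C^2$ from $\{\rho\in\mu+H^k_0:\|\rho-\mu\|_k<R_0\}$ to $H^{k+1}_\nabla$, and its first two derivatives are bounded by $C_0$.
\item[(A2)] $\bar u(\mu)=0$, and $(\cA f,f)_k\ge\lambda|f|_k^2$ for $f\in H^k_0$.
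\item[(A3)] $\|\xi_\gamma\|_{m+1}\le\varepsilon$ and $\|Du_\gamma(\mu)-D\bar u(\mu)\|_{H^k\to H^{k+1}}\le\varepsilon$. Every Sobolev norm of $\xi_\gamma$ is essentially bounded.
\item[(A4)] The span of $\{\Omega(e,e'):e,e'\in\cN\}$ is rich.
\end{enumerate}
\end{assumption}

\begin{rmk}
Conditions (A1) and (A2) correspond to smoothness and to a positive definite Hessian in $\R^d$. The Hessian need not commute with the noise covariance. Condition (A4) holds once the noise excites a fixed finite set of Fourier modes, by Proposition~\ref{prop:rich} below. In particular, $\gamma$ may take finitely many values.
\end{rmk}

\begin{thm}[Main result]\label{thm:main}
There are $R,\varepsilon_0>0$, depending only on $d,\mu,R_0,C_0,\lambda,\Lambda$, with the following property. If Assumption~\ref{ass} holds with $\varepsilon\le\varepsilon_0$, then there are $h_0,c,C>0$ such that, for all $0<h\le h_0$, all $n\ge0$, and all
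\[
\rho_0\in\cB:=\{\rho\in\mu+H^m_0:|\rho-\mu|_m\le R\},
\]
the following statements hold.
\begin{enumerate}
\item[(i)] \emph{The measure contracts.} Almost surely $\rho_n\in\cB$, and $\E\|\rho_n-\mu\|_m^2\le C(e^{-chn}+h)$. Two runs in $\cB$ with the same samples satisfy $\|\rho_n-\tilde\rho_n\|_{m-2}\le Ce^{-chn}\|\rho_0-\tilde\rho_0\|_{m-2}$.
\item[(ii)] \emph{The lift mixes.} Estimate \eqref{eq:intro} holds for every $\theta\in L^2$ with $\int\theta\,d\rho_0=0$.
\end{enumerate}
\end{thm}

To state a consequence for measures, let $\pi$ be a probability measure on $\T^d\times\T^{d'}$, and suppose that the loss $\cE_\gamma$ is applied to its first marginal only. Every $\pi$ with first marginal $\mu$ has the same expected loss. SGD for this underdetermined problem is $\pi_n=(X_n\times\Id)_\#\pi_0$.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, the following hold with constants independent of $h$.
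\begin{enumerate}
\item[(i)] Almost surely, $(X_n)$ has no accumulation point in $L^2$, and
\[
\liminf_{n\to\infty}\frac1n\log\|DX_n\|_{L^2}\ge ch^3 .
\]
\item[(ii)] For every $\pi_0$ with marginals $\rho_0\in\cB$ and $\nu$,
\[
\E\,W_2^2(\pi_n,\rho_n\otimes\nu)\le Ce^{-ch^3n},\qquad
\E\,W_2^2(\pi_n,\mu\otimes\nu)\le C\bigl(e^{-ch^3n}+h\bigr),
\]
where $c$ and $C$ also depend on $d'$.
\end{enumerate}
\end{cor}

Without noise, the displacements $a_n$ are summable in $H^{m+1}$ and $X_n$ converges to a diffeomorphism. Gradient descent therefore ends at a coupling with the same mutual information as $\pi_0$. Noise of any small amplitude satisfying (A4) replaces this coupling by the independent one.

The second theorem identifies the slow motion when symmetry removes the drift. We call the data \emph{symmetric} if $\mu\equiv1$ and, for every isometry $\iota(x)=\pm x+z$, the random map $\rho\mapsto(D\iota)^{-1}u_\gamma(\iota_\#\rho)\circ\iota$ has the same law as $u_\gamma$. For independent copies $\xi,\xi'$ of $\xi_\gamma$, define
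\begin{align*}
\Theta(p,a)&:=2\int_0^\infty\Omega(Ae^{-tA}p,e^{-tA}a)\,dt,\\
\cC(x-y)&:=\int_0^\infty\E\bigl[\Theta(e^{-tA}\xi,\xi')(x)\otimes\Theta(e^{-tA}\xi,\xi')(y)\bigr]\,dt .
\end{align*}

\begin{thm}[Brownian limit and sharpness]\label{thm:limit}
Assume (A1)--(A3) with $\varepsilon\le\varepsilon_0$, symmetric data, and $\rho_0=\mu$. For any points $x^1,\dots,x^k$, the process $\bigl(X_{\lfloor t/h^3\rfloor}(x^i)\bigr)_{i\le k}$ converges in law as $h\to0$, locally uniformly in $t$, to the diffusion with generator
\[
\frac12\sum_{i,j=1}^k\cC(x^i-x^j):\nabla_{x^i}\otimes\nabla_{x^j}.
\]
In particular, the rate $ch^3$ in \eqref{eq:intro} cannot be replaced by any rate of larger order in $h$.
\end{thm}

These are the $k$-point motions of a Brownian flow. The Gaussian field that drives it differs from the moment-matched field of \cite{OLY}. That field is a gradient and has the covariance of the noise. The present field is divergence-free, and its covariance is quadratic in the covariance of the noise.

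\subsection{Proof of the main result}

We use four lemmas. The first two control the measure and the memory of the lift. The other two isolate the area swept by many steps. In the first two proofs we take $\varepsilon,h\le R\le1$ with $R$ small, and the constants $C$ do not depend on $R$, $\varepsilon$ or $h$.

\begin{lem}[Stability]\label{lem:stab}
For $R$ small enough, and then $\varepsilon_0$ and $h$ small enough, $\cB$ is invariant. With $f_n=\rho_n-\mu$ and any even $q\ge2$,
\[
\E|f_n|_m^q\le e^{-\lambda hn/2}|f_0|_m^q+C_qh^{q/2},\qquad
|\rho_n-\tilde\rho_n|_{m-2}\le e^{-\lambda hn/2}|\rho_0-\tilde\rho_0|_{m-2}.
\]
\end{lem}

\begin{proof}
Let $k\in\{m-2,m\}$. By (A1) and (A2), $|(I-h\cA)f|_k\le(1-\frac34\lambda h)|f|_k$ for small $h$. We also have, for small $a$,
\begin{equation}\label{eq:transport}
|(\Id+a)_\#f|_k\le(1+C\|a\|_{m+1})|f|_k,\qquad f\in H^k_0 .
\end{equation}
Indeed, $f_t=(\Id+ta)_\#f$ solves $\partial_tf_t+\dv(f_tb_t)=0$ with $b_t=a\circ(\Id+ta)^{-1}$. The usual $H^k$ energy estimate, together with $\|\dv(f_tb_t)\|_{-1}\le C\|f_tb_t\|_0$, gives $\frac d{dt}|f_t|_k^2\le C\|b_t\|_{k+1}|f_t|_k^2$.

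Consider one step $\Phi=\Id-hu$ from $\rho=\mu+f\in\cB$, where $u=u_\gamma(\rho)$. The new deviation is $f'=\Phi_\#(f+\mu-\Phi^*\mu)$. By (A1) and (A3),
\[
\|u\|_{m+1}\le\varepsilon+C|f|_m,\qquad |\cJ u-\cJ\xi_\gamma-\cA f|_m\le CR|f|_m .
\]
Since $\mu$ is smooth, \eqref{eq:pull} and \eqref{eq:transport} give
\begin{equation}\label{eq:onestep}
|f'|_m\le|(I-h\cA)f-h\cJ\xi_\gamma|_m+CRh|f|_m+C\varepsilon h^2 .
\end{equation}
Choose $R$ with $CR\le\lambda/4$. Then $|f'|_m\le(1-\lambda h/2)|f|_m+C\varepsilon h$, so $\cB$ is invariant if $C\varepsilon_0\le\lambda R/2$. Now raise \eqref{eq:onestep} to the power $q$ and expand. The term linear in $\xi_\gamma$ has mean zero, and so
\[
\E|f'|_m^q\le(1-\lambda h)|f|_m^q+C_qh^2\bigl(|f|_m^{q-2}+h^{q-2}\bigr)\le(1-\lambda h/2)|f|_m^q+C_qh^{1+q/2}
\]
by Young's inequality. Iteration gives the moment bound.

For a second run put $\psi=\rho-\tilde\rho$ and $\Psi=\tilde\Phi^{-1}\circ\Phi$. The new difference is $\psi'=\Phi_\#(\psi+\tilde\rho-\Psi^*\tilde\rho)$. Moreover,
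\[
\Psi-\Id=-h\Bigl(\int_0^1D(\tilde\Phi^{-1})\circ\bigl(\tilde\Phi+t(\Phi-\tilde\Phi)\bigr)\,dt\Bigr)(u-\tilde u),
\]
and the integral is $I+O(h)$ in $H^m$. Also $u-\tilde u=D\bar u(\mu)\psi+O(R|\psi|_{m-2})$ in $H^{m-1}$. Applying \eqref{eq:pull} with $k=m-2$ yields
\[
\psi+\tilde\rho-\Psi^*\tilde\rho=(I-h\cA)\psi+O(Rh|\psi|_{m-2})\quad\text{in }H^{m-2}.
\]
By \eqref{eq:transport}, $|\psi'|_{m-2}\le(1-\lambda h/2)|\psi|_{m-2}$ for small $R$.
\end{proof}

Although two runs of $S_n$ can separate, they differ by a small change of initial labels, uniformly in $n$. This is the stable holonomy of partially hyperbolic dynamics \cite{BP}.

\begin{lem}[Memory]\label{lem:memory}
For small $R$, two runs in $\cB$ with the same samples satisfy, for all $n$,
\[
\|\tilde S_n^{-1}\circ S_n-\Id\|_{C^{r+1}}\le C|\rho_0-\tilde\rho_0|_{m-2},\qquad \|DS_n\|_\infty\le Ce^{\lambda hn/4}.
\]
\end{lem}

\begin{proof}
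Proposition~\ref{prop:step} gives $\|g_n^{\pm1}-\Id\|_{C^{r+2}}\le CRh$. Composing a map $S$ on the left with such a map multiplies $1\vee\max_{1\le j\le r+2}\|D^jS\|_\infty^{1/j}$ by at most $1+CRh$. Thus the derivatives of $S_n^{\pm1}$ and $\tilde S_n^{\pm1}$ up to order $r+2$ are at most $Ce^{CRhn}$.

We have $\tilde S_n^{-1}\circ S_n=\phi_n\circ\dots\circ\phi_1$, where $\phi_i=\tilde S_{i-1}^{-1}\circ(\tilde g_i^{-1}\circ g_i)\circ\tilde S_{i-1}$. Proposition~\ref{prop:step} also gives $\|g_i-\tilde g_i\|_s\le Ch|\rho_{i-1}-\tilde\rho_{i-1}|_{m-2}$. By Lemma~\ref{lem:stab} and the chain rule,
\[
\|\phi_i-\Id\|_{C^{r+1}}\le Ch\,e^{(CR-\lambda/2)hi}\,|\rho_0-\tilde\rho_0|_{m-2}.
\]
If $CR\le\lambda/4$, these bounds sum to at most $C|\rho_0-\tilde\rho_0|_{m-2}\le CR$. As long as a partial composition is within distance one of $\Id$ in $C^{r+1}$, the next factor increases that distance by at most $C\|\phi_i-\Id\|_{C^{r+1}}$. For small $R$ the claim follows by induction.
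\end{proof}

Now $R$ and $\varepsilon_0$ are fixed, and constants may depend on all the data except $h$. A \emph{round} is a block of $N$ consecutive steps, where
\[
N:=\lceil h^{-5/4}\rceil,\qquad \eta:=(h^3N)^{1/2}\asymp h^{7/8}.
\]
Note that $e^{-\lambda hN/4}$ is smaller than every power of $h$. We write $Y=O_*(t)$ if $(\E\|Y\|^q)^{1/q}\le C_qt$ for all finite $q$. A round is \emph{settled} if its initial density lies in $\cB$, is independent of its samples, and equals $\mu+O_*(\sqrt h)$ in $H^m$. By Lemma~\ref{lem:stab}, a round is settled if it starts from $\mu$ or follows another round, with uniform constants.

Let $\E_n$ denote conditional expectation given the first $n$ steps. We use Burkholder's inequality in the following form. If $Y_n$ is an adapted sequence in a Hilbert space, with $Y_n=O_*(s_n)$ and $\E_{n-1}Y_n=O_*(t_n)$, then
\begin{equation}\label{eq:burk}
\max_{n}\Bigl\|\sum_{i\le n}Y_i\Bigr\|=O_*\Bigl(\bigl(\textstyle\sum_i s_i^2\bigr)^{1/2}+\sum_i t_i\Bigr).
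\end{equation}

Number the steps of a round by $1,\dots,N$, and write $\xi_n=\xi_{\gamma_n}$. Define the linearized path and its area by
\begin{equation}\label{eq:area}
z_0=0,\qquad z_n-z_{n-1}=\bar a_n:=-h(Az_{n-1}+\xi_n),\qquad v:=\sum_{n=1}^N\Omega(z_{n-1},\bar a_n).
\end{equation}
The field $v$ depends only on the samples of the round, and $\dv(\mu v)=0$. The operator $K:=I-hA$ satisfies $\|K^n\|\le Ce^{-\lambda hn/2}$ on $H^{m-1}_\nabla$.

\begin{lem}[One round]\label{lem:round}
For a settled round, $v=O_*(h^{3/4})$ in $H^s$, and
\[
1\wedge\max_{n\le N}\|S_n-\Id\|_s=O_*(h^{3/4}),\qquad 1\wedge\|S_N-\Id-v\|_{s-1}=O_*(h).
\]
\end{lem}

\begin{proof}
Throughout the round, $f_n=O_*(\sqrt h)$ in $H^m$, and $p_n,z_n=O_*(\sqrt h)$ in $H^{m-1}$. By (A1),
\[
u_{\gamma_n}(\rho_{n-1})=\xi_n+A\cJ^{-1}f_{n-1}+\bigl(Du_{\gamma_n}(\mu)-D\bar u(\mu)\bigr)f_{n-1}+O_*(h).
\]
Together with \eqref{eq:push}, this gives
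\[
\cJ^{-1}f_n-z_n=K(\cJ^{-1}f_{n-1}-z_{n-1})+Y_n\quad\text{in }H^{m-1},
\]
where $Y_n=O_*(h^{3/2})$ and $\E_{n-1}Y_n=O_*(h^2)$. Put $\delta_n=h+\sqrt h\,e^{-\lambda hn/2}$. Summing with the weights $K^{n-i}$, and using \eqref{eq:burk} and \eqref{eq:chart}, we find that $\cJ^{-1}f_n-z_n$ and $p_n-z_n$ are $O_*(\delta_n)$. It follows that, in $H^{m-1}$,
\[
a_n=O(h),\quad \E_{n-1}a_n=O_*(h^{3/2}),\quad a_n-\bar a_n=O_*(h^{3/2}),\quad \E_{n-1}(a_n-\bar a_n)=O_*(h\delta_n).
\]

Let $b_n=g_n-\Id$, and abbreviate $p=p_{n-1}$ and $z=z_{n-1}$. Then
\[
b_n-\Omega(z,\bar a_n)=\bigl[b_n-\Xi(p)a_n\bigr]+\bigl[\Xi(p)a_n-\Omega(p,a_n)\bigr]+\Omega(p-z,a_n)+\Omega(z,a_n-\bar a_n).
\]
The first term is $O_*(h^{5/2})$ in $H^s$ by Proposition~\ref{prop:step}. The other three are linear in $a_n$ or $a_n-\bar a_n$, with coefficients known at time $n-1$. Hence the whole expression is $O_*(h\delta_n)$, and its conditional mean is $O_*(h^{3/2}\delta_n)$. Since $\sum_n\delta_n^2\le C$ and $\sum_n\delta_n\le Ch^{-1/2}$, we obtain
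\begin{equation}\label{eq:sumb}
\sum_{n=1}^Nb_n-v=O_*(h)\quad\text{in }H^s .
\end{equation}
In the same way, $b_n=O_*(h^{3/2})$ and $\E_{n-1}b_n=O_*(h^2)$. As $\eta+h^2N\le Ch^{3/4}$, this proves the bound on $v$.

Fix a small $H^s$-ball around $\Id$ on which
\[
\|b\circ S\|_s\le C\|b\|_s,\qquad \|b\circ S-b\|_{s-1}\le C\|b\|_s\|S-\Id\|_s,
\]
and stop $S_n$ when it leaves this ball. Its increments are $b_n\circ S_{n-1}$, so \eqref{eq:burk} bounds the stopped process by $O_*(h^{3/4})$. In particular, stopping occurs with probability smaller than every power of $h$. A second application of \eqref{eq:burk} bounds the stopped sum of $b_n\circ S_{n-1}-b_n$ by $O_*(h^{3/2})$ in $H^{s-1}$. With \eqref{eq:sumb}, this proves the lemma.
\end{proof}

The area $v$ involves the Hessian and may have a large mean. A L\'evy area of the samples over short lags extracts the curvature from it.

\begin{lem}[Detecting the curvature]\label{lem:detect}
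Let $e,e'\in\cN$ and $\delta>0$. For small $h$ there is a real function $\zeta$ of the samples of a round such that
\[
\E\zeta=0,\qquad|\zeta|\le Ch^{-2},\qquad\zeta=O_*(1/\eta),\qquad\|\E[\zeta v]-\Omega(e,e')\|_s\le\delta .
\]
The constants may depend on $e,e',\delta$.
\end{lem}

\begin{proof}
Substituting $z_n=-h\sum_{i\le n}K^{n-i}\xi_i$ in \eqref{eq:area} gives
\begin{equation}\label{eq:quadratic}
v=h^2\sum_{i<j}V_{ij}(\xi_i,\xi_j)-\frac{h^2}2\sum_j\Gamma_j(\xi_j,\xi_j),
\end{equation}
where
\begin{align*}
V_{ij}(p,a)&=\Omega(K^{j-1-i}p,a)-\Gamma_j(K^{j-i}p,a),\\
\Gamma_j(p,a)&=h\sum_{t=0}^{N-1-j}\bigl[\Omega(K^tp,AK^ta)+\Omega(K^ta,AK^tp)\bigr].
\end{align*}
The forms $\Gamma_j$ are symmetric and uniformly bounded. Write $e=\E[\alpha(\xi)\xi]$ and $e'=\E[\beta(\xi)\xi]$ with bounded linear functionals $\alpha,\beta$. For a fixed small $\tau>0$ let $\mathcal I=\{(i,j):1\le i<j\le N,\ j-i\le\tau/h\}$, and set
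\[
\zeta=\frac1{2h^2|\mathcal I|}\sum_{(i,j)\in\mathcal I}\bigl[\alpha(\xi_i)\beta(\xi_j)-\beta(\xi_i)\alpha(\xi_j)\bigr].
\]
The first two claims are clear. Since $|\mathcal I|\asymp\tau N/h$, applying \eqref{eq:burk} first in $i$ and then in $j$ gives the third. The $\xi_i$ are independent and centered, so
\[
\E[\zeta v]=\frac1{2|\mathcal I|}\sum_{(i,j)\in\mathcal I}\bigl[V_{ij}(e,e')-V_{ij}(e',e)\bigr].
\]
On $\mathcal I$ we have $V_{ij}=\Omega-\Gamma_j+O(\tau)$. The symmetric part cancels, which leaves $\Omega(e,e')+O(\tau)$.
\end{proof}

We come to the central estimate.

\begin{prop}\label{prop:decay}
For small $h$, all $\rho_0\in\cB$, all $F,F'\in\cH$ and all $n$,
\[
\E\bigl|\langle U_{S_n}F,F'\rangle_\mu\bigr|^2\le Ce^{-ch^3n}\|F\|_\mu^2\|F'\|_\mu^2 .
\]
\end{prop}

\begin{proof}
All operators act on $\cH$. For a random vector write $[Y]=(\E\|Y\|_\mu^2)^{1/2}$. Take $F,F'$ of norm one, and fix $\delta=1/64$.

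\medskip\noindent\emph{Step 1: the operators.}
By (A4), Proposition~\ref{prop:commutator} and linearity, $I$ is approximated in norm by finite sums $\sum_a\partial_{\Omega(e_a,e_a')}Q_a$ with $e_a,e_a'\in\cN$. Fix such a sum, independently of $h$, and apply Lemma~\ref{lem:detect} to each pair. For round $j$, with area $v_j$, this gives a self-adjoint operator $B_j=\sum_a\zeta_{j,a}Q_a$ which depends only on the samples of that round and satisfies
\begin{equation}\label{eq:B}
\E B_j=0,\qquad\bigl\|\E\,\partial_{v_j}B_j-I\bigr\|\le\delta/8,\qquad \E\|B_j\|^2+\E\|\partial_{v_j}B_j\|^2\le C/\eta^2 .
\end{equation}
We write $|\zeta_j|=\sum_a|\zeta_{j,a}|$.

An \emph{epoch} consists of $L+2$ rounds, where $L=\lceil C_1/\eta^2\rceil$ and $C_1$ is a large constant. It contains $O(h^{-3})$ steps. Its \emph{inner} rounds are all its rounds except the first and the last. Suppose for now that the $n$ steps form exactly $\ell$ epochs.

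Let $G_j$ be the composition of the maps $g_i$ over round $j$. Let $G_{<j}$ and $G_{\ge j}$ be the compositions over the earlier rounds and over the remaining rounds, so that $S_n=G_{\ge j}\circ G_{<j}$. Put $U=U_{S_n}$. With sums over the inner rounds of epoch $l$, define
\[
M_l=\frac1L\sum_jU_{G_{<j}}^*B_jU_{G_{<j}},\qquad
\tM_l=UM_lU^*=\frac1L\sum_jU_{G_{\ge j}}B_jU_{G_{\ge j}}^* .
\]
The operator $M_l$ depends on the samples up to the end of epoch $l$. The operator $\tM_l$ depends on the density at the start of epoch $l$ and on the samples from then on.

\medskip\noindent\emph{Step 2: reading forward.}
Let $Y$ depend only on the samples before epoch $l$. The terms of $M_lY$ are then martingale differences. For large $C_1$, \eqref{eq:B} gives
\begin{equation}\label{eq:forward}
[M_lY]\le C(L\eta^2)^{-1/2}[Y]\le\tfrac\delta2[Y].
\end{equation}

\medskip\noindent\emph{Step 3: reading backward.}
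Let $Y$ depend only on the samples after epoch $l$. We claim that, for any density in $\cB$ at the start of epoch $l$,
\begin{equation}\label{eq:backward}
[(\tM_l-I)Y]\le\tfrac\delta4[Y].
\end{equation}
For an inner round $j$, restart the iteration from $\mu$ at the beginning of round $j+1$, with the same samples. Mark the maps of this auxiliary run by $\circ$, and put $W_j=U_{G^\circ_{\ge j+1}}$. This unitary operator depends only on the rounds after $j$. We have $U_{G_{\ge j}}=W_jU_{\hat g_j}$, where
\[
\hat g_j=(G^\circ_{j+1})^{-1}\circ\bigl((G^\circ_{\ge j+2})^{-1}\circ G_{\ge j+2}\bigr)\circ G_{j+1}\circ G_j .
\]
By Lemmas~\ref{lem:stab} and~\ref{lem:memory}, the factor in the large parentheses is within $Ce^{-\lambda hN/2}$ of $\Id$ in $C^{r+1}$, for all values of the samples.

The other three factors come from settled rounds, with areas $v_{j+1}$, $v_{j+1}$ and $v_j$. Let $Z_j$ be the sum of their three truncated errors from Lemma~\ref{lem:round}, plus $\|v_j\|_s^2+\|v_{j+1}\|_s^2+e^{-\lambda hN/2}$. Then $Z_j=O_*(h)$, and $Z_j$ involves no sample after epoch $l$. For maps near $\Id$ in $C^{r+1}$, composition adds the displacements and inversion changes their sign, up to quadratic errors in $C^r$. The two occurrences of $v_{j+1}$ therefore cancel, and
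\[
1\wedge\|\hat g_j-\Id-v_j\|_{C^r}\le CZ_j .
\]
Proposition~\ref{prop:egorov} now gives
\[
\tM_l-I=\frac1L\sum_jW_j\bigl(B_j+\partial_{v_j}B_j-\E\,\partial_{v_j}B_j\bigr)W_j^*
+\frac1L\sum_jW_j\bigl(\E\,\partial_{v_j}B_j-I\bigr)W_j^*+\mathcal R,
\]
with $\|\mathcal R\|\le\frac CL\sum_j|\zeta_j|Z_j$.

Apply the first sum to $Y$. Its $j$th term depends only on rounds $j,j+1,\dots$, and has mean zero given the rounds after $j$. These terms are martingale differences in reversed time, so they contribute at most $C(L\eta^2)^{-1/2}[Y]$. The second sum contributes at most $\frac\delta8[Y]$. The bound on $\|\mathcal R\|$ is independent of $Y$ and is $O_*(h/\eta)=O_*(h^{1/8})$. Taking $C_1$ large and then $h$ small proves \eqref{eq:backward}.

\medskip\noindent\emph{Step 4: expansion in words.}
Choose a smooth function $\chi_1:\R\to[0,1]$, supported in $[\frac12,\frac32]$ and equal to $1$ on $[\frac34,\frac54]$. Put $\chi_0=1-\chi_1$. Then $\chi_1(t)\le2|t|$ and $\chi_0(t)\le4|t-1|$. By Fourier inversion, both functions are Lipschitz on self-adjoint operators in the operator norm. Since $\chi_0+\chi_1=1$,
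\[
\langle UF,F'\rangle_\mu=\sum_{w\in\{0,1\}^\ell}I_w,
\]
where
\[
I_w=\bigl\langle U\chi_{w_\ell}(M_\ell)\cdots\chi_{w_1}(M_1)F,F'\bigr\rangle_\mu
=\bigl\langle UF,\chi_{w_1}(\tM_1)\cdots\chi_{w_\ell}(\tM_\ell)F'\bigr\rangle_\mu .
\]
Let $|w|$ be the number of ones in $w$. All the factors are contractions. In the first expression, \eqref{eq:forward} gains a factor $\delta$ at each $l$ with $w_l=1$. Hence
\begin{equation}\label{eq:word1}
(\E|I_w|^2)^{1/2}\le\delta^{|w|}.
\end{equation}

\medskip\noindent\emph{Step 5: the backward bound for a word.}
Let $Y_i=\chi_{w_i}(\tM_i)\cdots\chi_{w_\ell}(\tM_\ell)F'$. Let $y_i$ be the supremum of $[Y_i]$ over all densities in $\cB$ at the start of epoch $i$, with $y_{\ell+1}=1$. The vector $Y_{i+1}$ depends on epoch $i$ through the density, so \eqref{eq:backward} does not apply to it directly.

Restart from $\mu$ at the beginning of epoch $i+1$, and mark the resulting objects by $\bullet$. At least $l-i$ rounds separate this restart from any inner round of an epoch $l>i$. By Lemma~\ref{lem:stab}, the two densities at the start of such a round differ by at most $Ce^{-\lambda hN(l-i)/2}$ in $H^{m-2}$. Lemma~\ref{lem:memory}, Proposition~\ref{prop:egorov} with $v=0$, and the bound $|\zeta_j|\le Ch^{-2}$ then give, for small $h$,
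\[
\|\chi_{w_l}(\tM_l)-\chi_{w_l}(\tM_l^\bullet)\|\le Ch^{-2}e^{-\lambda hN(l-i)/2}\le(\delta^2/2)^{l-i}.
\]
Telescoping the product, we get
\[
\|Y_{i+1}-Y_{i+1}^\bullet\|_\mu\le\sum_{l=i+1}^{\ell}(\delta^2/2)^{l-i}\|Y_{l+1}^\bullet\|_\mu .
\]
The Markov property gives $[Y_{l+1}^\bullet]\le y_{l+1}$ for $l\ge i$. Moreover, \eqref{eq:backward} applies to $Y^\bullet_{i+1}$. Therefore
\[
y_i\le\delta^{1-w_i}y_{i+1}+\sum_{l=i+1}^\ell(\delta^2/2)^{l-i}y_{l+1}.
\]
Since $\sum_{t\ge1}(\delta^2/2)^t\delta^{-t-1}\le1$, backward induction yields $y_i\le2^{\ell+1-i}\prod_{l\ge i}\delta^{1-w_l}$. In particular,
\begin{equation}\label{eq:word2}
(\E|I_w|^2)^{1/2}\le2^\ell\delta^{\ell-|w|}.
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Each word has at least $\ell/2$ ones or at least $\ell/2$ zeros. By \eqref{eq:word1} and \eqref{eq:word2},
\[
\bigl(\E|\langle UF,F'\rangle_\mu|^2\bigr)^{1/2}\le2^\ell\cdot2^\ell\delta^{\ell/2}=2^{-\ell}.
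\]
For general $n$, place the incomplete epoch at the beginning and condition on it. This changes the initial density within $\cB$ and replaces $F$ by another unit vector. Since $\ell\ge ch^3n-1$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:stab}. For (ii), set $F=\theta\circ T_{\rho_0}^{-1}\in\cH$. By \eqref{eq:factor}, for real $\varphi$,
\[
\int\varphi(X_n)\,\theta\,d\rho_0=\langle U_{S_n}F,\varphi\circ T_{\rho_n}^{-1}\rangle_\mu,
\qquad\|\varphi\circ T_{\rho_n}^{-1}\|_d\le C\|\varphi\|_d .
\]
Thus $\|(X_n)_\#(\theta\rho_0)\|_{H^{-d}}\le C\|\mu\,U_{S_n}F\|_{H^{-d}}$. With $\mathrm e_{\mathbf k}(x)=e^{2\pi i\mathbf k\cdot x}$,
\[
\|\mu\,U_{S_n}F\|_{H^{-d}}^2\le C\sum_{\mathbf k\in\Z^d}(1+|\mathbf k|^2)^{-d}\,|\langle U_{S_n}F,\Pi\mathrm e_{\mathbf k}\rangle_\mu|^2 .
\]
The weights are summable, and Proposition~\ref{prop:decay} gives \eqref{eq:intro}.
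\end{proof}

\subsection{Proofs of the corollary and the scaling limit}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) By \eqref{eq:intro} and the Borel--Cantelli lemma, almost surely $\int\varphi(X_n)\theta\,d\rho_0\to0$ for all smooth $\varphi$ and all $\theta$ in a countable dense set of centered functions. An accumulation point of $(X_n)$ in $L^2$ would therefore be a constant map. This is impossible, since the densities $\rho_n$ are uniformly bounded.

Next fix a smooth nonzero $\varphi\in\cH$. Proposition~\ref{prop:decay}, summed over $F=\Pi(\mathrm e_{\mathbf k}/\mu)$, gives $\E\|\varphi\circ S_n\|_{H^{-d}}^2\le Ce^{-ch^3n}$. Hence almost surely $\|\varphi\circ S_n\|_{H^{-d}}\le e^{-ch^3n/4}$ for large $n$. The $L^2$ norm of $\varphi\circ S_n$ is bounded below, and $\|\cdot\|_0^{d+1}\le C\|\cdot\|_{H^{-d}}\|\cdot\|_1^d$. The growth bound follows because $\|\varphi\circ S_n\|_1\le C(1+\|DX_n\|_{L^2})$.

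(ii) The integral of $\mathrm e_{\mathbf k}(x)\mathrm e_{\mathbf l}(y)$ against $\pi_n-\rho_n\otimes\nu$ equals $\int\mathrm e_{\mathbf k}(X_n)\theta_{\mathbf l}\,d\rho_0$, where
\[
\theta_{\mathbf l}(x)=\int\mathrm e_{\mathbf l}(y)\,\pi_0(dy\,|\,x)-\int\mathrm e_{\mathbf l}\,d\nu .
\]
This function is centered and bounded by $2$. With $k=2d+d'$, estimate \eqref{eq:intro} therefore gives $\E\|\pi_n-\rho_n\otimes\nu\|_{H^{-k}}^2\le Ce^{-ch^3n}$. On a torus, mollifying Lipschitz test functions shows that $W_2^2\le CW_1\le C\|\cdot\|_{H^{-k}}^{1/k}$. This proves the first bound. The second follows from $W_2(\rho_n,\mu)\le C\|\rho_n-\mu\|_m$ and Theorem~\ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Lemmas~\ref{lem:stab}--\ref{lem:round} and formula \eqref{eq:quadratic} do not use (A4). All rounds are settled, and each lasts $h^3N=\eta^2$ units of rescaled time. We fix a horizon $T$ and consider the rounds $j\le T/\eta^2+1$.

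A random field whose law is invariant under translations and under $b\mapsto-b(-\,\cdot)$ has mean zero. This applies to each $\Gamma_j(\xi_j,\xi_j)$. Hence $\E v=0$, and the terms of \eqref{eq:quadratic} are pairwise uncorrelated. The diagonal terms contribute $O(h^4N)=o(\eta^2)$ to the covariance.

Write $p_t=e^{-tA}p$ and $a_t=e^{-tA}a$. Integrating $\frac d{dt}\Omega(p_t,a_t)$ gives
\[
\Omega(p,a)-\int_0^\infty\bigl[\Omega(p_t,Aa_t)+\Omega(a_t,Ap_t)\bigr]\,dt=\Theta(p,a).
\]
Thus $V_{ij}(p,a)\to\Theta(e^{-tA}p,a)$ when $h\to0$, $h(j-i)\to t$ and $h(N-j)\to\infty$. Also $\|V_{ij}\|\le Ce^{-\lambda h(j-i)/2}$. Since $hN\to\infty$, convergence of Riemann sums yields, uniformly in $x,y$,
\begin{equation}\label{eq:cov}
\E[v(x)\otimes v(y)]=\eta^2\bigl(\cC(x-y)+o(1)\bigr).
\end{equation}

Let $x_j=S_{jN}(x)$ and $\Delta_j=G_j-\Id-v_j$, so that
\[
x_j-x_{j-1}=v_j(x_{j-1})+\Delta_j(x_{j-1}).
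\]
We show that the partial sums of the last term vanish uniformly in probability. By Lemma~\ref{lem:round}, $1\wedge\|\Delta_j\|_{C^1}=O_*(h)$. With probability tending to one, the truncation is inactive in all rounds. The deterministic bound $\|\Delta_j\|_\infty\le CN$ also gives $\|\Delta_j\|_\infty=O_*(h)$.

For $j\ge2$, restart from $\mu$ at the beginning of round $j-1$. By Lemmas~\ref{lem:stab} and~\ref{lem:memory}, this changes $G_j$, and hence $\Delta_j$, by at most $Ce^{-\lambda hN/4}$ in the supremum norm. The restarted $\Delta_j$ is independent of the first $j-2$ rounds, and it has mean zero by symmetry. Up to a negligible error, $\sum_j\Delta_j(x_{j-2})$ therefore splits into two martingales, over even and over odd $j$. Their maxima are $O(h/\eta)$ in $L^2$. Furthermore, \eqref{eq:cov} gives $\E|x_{j-1}-x_{j-2}|^2\le C\eta^2$, so
\[
\E\sum_j\bigl(1\wedge\|\Delta_j\|_{C^1}\bigr)|x_{j-1}-x_{j-2}|\le C\eta^{-2}\cdot h\cdot\eta=Ch/\eta\to0 .
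\]
This controls the replacement of $x_{j-2}$ by $x_{j-1}$.

For $k$ starting points, the remaining sums $\sum_jv_j(x^i_{j-1})$ form a martingale. Its conditional covariances are given by \eqref{eq:cov}, and its jumps are $O_*(h^{3/4})$. The limiting diffusion matrix is periodic and $C^2$, so it has a Lipschitz square root and its martingale problem is well posed \cite[Chapter 5]{SV}. Convergence of the drift and the covariance, together with vanishing jumps and a well-posed limit, implies convergence in law \cite[Theorem 7.4.1]{EK}.

By Lemmas~\ref{lem:stab} and~\ref{lem:round} and a union bound, the displacements within rounds and the fields $T_{\rho_n}^{-1}-\Id$ tend to zero in probability, uniformly over $n\le T/h^3$. The convergence therefore passes to $X_n=T_{\rho_n}^{-1}\circ S_n$.

Finally, take $\theta(x)=\cos(2\pi x_1)$ and $n=\lfloor h^{-3}\rfloor$. The one-point limit gives
\[
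\E\int\theta(X_n)\,\theta\,dx\to\tfrac12e^{-2\pi^2\cC_{11}(0)}>0 .
\]
Estimate \eqref{eq:intro} with a rate of larger order than $h^3$ would force this limit to be zero.
\end{proof}

\section{Examples}\label{sec:examples}

We verify Assumption~\ref{ass} for the barycenter problem and for a distribution-matching problem. Both verifications use the following criterion for (A4).

\begin{prop}\label{prop:rich}
There is $n_0=n_0(\mu)$ such that, under (A3), condition (A4) holds whenever the closed linear span in $H^m$ of the support of $\xi_\gamma$ contains the gradients of all trigonometric polynomials of degree at most $n_0$.
\end{prop}

\begin{proof}
The field $(\nabla\mathrm e_{\mathbf k}\cdot\nabla)\nabla\mathrm e_{\mathbf l}$ equals $(2\pi i)^3(\mathbf k\cdot\mathbf l)\,\mathbf l\,\mathrm e_{\mathbf k+\mathbf l}$. For a fixed value of $\mathbf k+\mathbf l$, the vectors $\mathbf l$ with $\mathbf k\cdot\mathbf l\ne0$ span $\R^d$. Hence the span of the fields $\Omega(\nabla\varphi,\nabla\psi)$, over real trigonometric polynomials $\varphi,\psi$, contains $Pb$ for every trigonometric polynomial field $b$. It is therefore $C^1$-dense in the space of smooth fields with $\dv(\mu\sigma)=0$.

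That space is rich. Indeed, $\mu\sigma$ can have any value and any trace-free derivative at a given point, and for $d\ge2$ trace-free matrices send a nonzero vector to every vector. The spanning condition is open. By compactness of $\{|\omega|=1\}$, finitely many pairs $(\varphi,\psi)$ suffice, and so do all pairs of fields close to their gradients in $H^m$.

It remains to note that $\cN$ is dense in the closed span of the support of $\xi_\gamma$. A continuous functional $\alpha$ that vanishes on $\cN$ satisfies $\E[\alpha(\xi)\xi]=0$, and so $\E\,\alpha(\xi)^2=0$.
\end{proof}

\subsection{Wasserstein barycenters}

Let $\xi_\gamma$ be a centered random gradient field, bounded in every Sobolev norm, with $\|\xi_\gamma\|_{m+3}\le\varepsilon'$. Set
\[
\nu_\gamma=(\Id-\xi_\gamma)_\#\mu,\qquad\cE_\gamma(\rho)=\tfrac12W_2^2(\rho,\nu_\gamma).
\]
For small $\varepsilon'$, the fields $\xi_\gamma$ are the gradients of the Kantorovich potentials at $\mu$. They average to zero, so $\mu$ is a barycenter of the $\nu_\gamma$. Iteration \eqref{eq:sgd} moves $\rho$ a fraction $h$ of the way along the geodesic toward a sampled $\nu_\gamma$. It is the algorithm of \cite{BFRT} with a constant step size.

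The map $(p,\nu)\mapsto(\Id-p)^*\nu$ is $C^2$ from $H^{k+1}_\nabla\times(\mu+H^{k+2}_0)$ to $\mu+H^k_0$ near $(0,\mu)$, where its derivative in $p$ is $\cJ$. The implicit function theorem solves $(\Id-p)^*\nu=\rho$ by a $C^2$ function $p(\rho,\nu)$, with bounded derivatives on a fixed neighborhood of $(\mu,\mu)$. The map $\Id-p$ is optimal from $\rho$ to $\nu$. Therefore
\[
u_\gamma(\rho)=p(\rho,\nu_\gamma),\qquad u_\gamma(\mu)=\xi_\gamma,\qquad Du_\gamma(\mu)=\cJ^{-1}+O(\varepsilon').
\]
Conditions (A1)--(A3) follow with $\lambda=1/2$, $\Lambda=0$ and $\varepsilon=C\varepsilon'$, where $R_0$ and $C_0$ do not depend on $\varepsilon'$. Theorem~\ref{thm:main} thus applies to every sufficiently concentrated population that satisfies the criterion of Proposition~\ref{prop:rich}. Finite populations are included.

\subsection{Distribution matching with the Coulomb kernel}

Let $\nu_\gamma$ be random densities, bounded in every Sobolev norm, with $\E\nu_\gamma=\mu$ and $\|\nu_\gamma-\mu\|_m\le\varepsilon'$. Consider the maximum mean discrepancy
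\[
\cE_\gamma(\rho)=\frac12\int(\rho-\nu_\gamma)(-\Delta)^{-1}(\rho-\nu_\gamma)\,dx,\qquad
u_\gamma(\rho)=\nabla(-\Delta)^{-1}(\rho-\nu_\gamma).
\]
The velocity is affine in $\rho$, so (A1) and (A3) are immediate. Here $\cA f=\mu f-\nabla\mu\cdot\nabla(-\Delta)^{-1}f$. The Leibniz rule and interpolation give
\[
\langle\cA f,f\rangle_{H^k}\ge c\|f\|_k^2-C\|f\|_{-1}^2,\qquad
\langle\cA f,f\rangle_{-1}=\int f(-\Delta)^{-1}f\,dx\ge c\|f\|_{-1}^2 .
\]
Hence (A2) holds for large $\Lambda$, for every smooth positive target $\mu$.

For a symmetric instance take $\mu\equiv1$ and $\nu_\gamma=\nu(\cdot-\gamma)$ with $\gamma$ uniform. Let $\nu$ be a smooth even density close to $1$ whose Fourier coefficients do not vanish up to degree $n_0$. Both theorems apply, so the exponent $3$ is sharp within the class of Theorem~\ref{thm:main}. In this case $A=I$ and $\Theta=\Omega$, and
\[
\tr\cC(0)=\tfrac12\,\E\|\Omega(\xi,\xi')\|_\mu^2=\tfrac16\,\E\bigl[\mathrm{Rm}(\xi,\xi',\xi',\xi)\bigr],
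\]
where $\mathrm{Rm}$ is the curvature tensor of $\cP_2$ at $\mu$. In the limit, the mean square displacement of a particle per $h^{-3}$ steps is one sixth of the curvature evaluated on two independent stochastic gradients.

\section{Conclusion}\label{sec:conclusion}

SGD over $\cP_2$ has two time scales at a nondegenerate minimizer. The measure equilibrates in $O(h^{-1})$ steps, as the Euclidean theory suggests. Its small fluctuations continue to sweep area, and the curvature of $\cP_2$ turns this area into an incompressible flow that mixes the particles in $O(h^{-3})$ steps. The transport map therefore has no limit, and the dependence on any unobserved variable is lost.

The results have several limitations. They are local, they are stated on the torus, and they concern a continuum of particles. The noise must be bounded by a small constant independent of $h$, which keeps the measure near $\mu$ for all time. In particular, the unbounded Gaussian iteration of \cite{OLY} is not covered. The Hessian must be bounded and coercive, which excludes entropic objectives, smooth kernels and finitely many moment constraints. Finally, we have proved sharpness of the rate $h^3$ only for symmetric data. When the mean area is nonzero, the resulting drift may accelerate mixing, and the exact rate in that case remains open.

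\end{document}
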